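# The Sharp Depth–Width Trade-off for Universal Approximation by Zero-Padded Fully Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hwang and Kang proved that zero-padded fully convolutional networks are universal for tensor-to-tensor maps in two extreme regimes. On images of side length $d\ge4$, depth $d-1$ suffices if the width is unlimited. With $c_x$ input and $c_y$ output channels, $c_x+c_y+2$ channels suffice if the depth is unlimited. We determine the whole trade-off between these regimes. Consider $D$-dimensional cubic images and networks with $L\ge d-1$ three-kernel layers and any number of pointwise layers. For every standard activation function, the minimum number of channels for uniform universal approximation is

$$\Theta\Big(c_x\Big(\frac{L}{L-d+2}\Big)^{D-1}+c_y\Big),$$

with constants depending only on $D$. For superexpressive activations and $L\ge d+d^{\varepsilon}$, the same dependence on $L$ and $d$ holds when every layer is counted. For rectangular images we determine the minimum up to a squared logarithm, and find that it depends strongly on the aspect ratio.

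## 1. Introduction

A fully convolutional neural network (CNN) maps an image to an image of the same spatial shape. Two resources limit what it can compute. The number of spatial layers limits how far information travels, and the number of channels limits how much travels at once.

The *universal approximation property* (UAP) is the ability to approximate every continuous map uniformly on compact sets. Hwang and Kang (2022) showed that zero padding gives CNNs the UAP, because the boundary breaks translation equivariance. They treated each resource while leaving the other unlimited. Their shallow networks have no bound on the channels, and their narrow networks have no bound on the spatial layers.

This leaves open how many channels are needed at a given depth, and in particular whether a universal network can be both as shallow and as narrow as possible. We answer these questions up to constant factors. A ReLU network with boundedly many layers and channels is never universal, so our main theorem counts spatial layers and leaves pointwise ($1\times1$) layers free. The channel bound applies to all layers. Our contributions are as follows.

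- We determine the minimum width at every spatial depth $L$, simultaneously in $d$, $L$, $c_x$ and $c_y$. For square images it is $\Theta(c_xd+c_y)$ at $L=d-1$, and $\Theta(c_x/\varepsilon+c_y)$ at $L=(1+\varepsilon)d$ for $1/d\le\varepsilon\le1$. Thus the two optima are compatible for one-dimensional signals and incompatible in every higher dimension.
- For superexpressive activations, we prove the same law with no free layers. In particular, one architecture with $\lceil(1+\varepsilon)d\rceil$ layers and a number of channels independent of $d$ is universal for large $d$.
- We extend the law to rectangles, up to a squared logarithm. At the minimum depth, a $4:3$ image needs only $O(c_x\log^2d+c_y)$ channels.

### 1.1. Organization

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 proves the trade-off for cubic images. Section 5 treats rectangular images, and Section 6 lists the remaining questions. The appendices contain the deferred proofs.

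## 2. Related Works

The minimum width of fully connected networks has been studied by Hanin and Sellke (2017), Kidger and Lyons (2020), Park et al. (2021) and Cai (2023), among others. These networks have no spatial structure, so the cost of moving information does not arise.

Zhou (2020) and He et al. (2022) proved the UAP of CNNs with scalar output. Petersen and Voigtlaender (2020) and Lin et al. (2022) treated equivariant targets. The closest work is that of Hwang and Kang (2022), from which we take the problem and the idea that position information spreads inward from the padding. More recently, Cai and Tai (2026) characterized the universality of zero-padded convolutional flows, with no bound on the time. Stier (2026) converted a given wide CNN into a deeper and narrower one, whose size depends on the given network. To our knowledge, no earlier result determines the width required for the UAP at a prescribed spatial depth.

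Our lower bound is a communication argument. Loukas (2020) used communication bounds to obtain depth–width lower bounds for graph networks with states of boundedly many bits, and Abelson (1980) studied smooth real-valued messages. Our channels carry real numbers and our activations are only continuous, so we use the Borsuk–Ulam theorem. The hard target is a continuous version of the addressing functions used with the method of Nechiporuk (1966).

Our upper bound uses the superposition theorem of Kolmogorov (1957) and two ideas of Sternfeld (1989, 1993): maps with one-point fibers, and duality with measures. We combine them to factor any continuous map of a matrix into row and column maps, in analogy with the factorization of permutations in switching networks (Beneš, 1965). Fixed-size universal networks go back to Maiorov and Pinkus (1999), and explicit activations were given by Yarotsky (2021) and Zhang et al. (2022).

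## 3. Notation and Definition

### 3.1. Notations

We write $[n]=\{1,\dots,n\}$ and $\mathbf 1=(1,\dots,1)$, and $|v|$ is the maximum norm. A *box* is a product of integer intervals, and its *sides* are their cardinalities. The pixel grid is

$$\Omega=[d_1]\times\dots\times[d_D],\qquad d:=d_1\ge\dots\ge d_D,\qquad d\ge2 .$$

For $x\in\mathbb R^{c\times\Omega}$, the vector at pixel $p$ is $x_p\in\mathbb R^c$, and $x_p=0$ for $p\notin\Omega$. For $L\ge d-1$, put

$$\Delta_i=L-d_i+2\ge1,\qquad \omega=\prod_{i=2}^D\frac{L}{\Delta_i}.$$

Unless stated otherwise, constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $D$.

### 3.2. Definitions

- **Convolutional Layer:** A layer is a map $(Cx)_p=\sum_{|j|\le\kappa}A_jx_{p+j}+b$. It is *three-kernel* if $\kappa=1$ and *pointwise* if $\kappa=0$.

- **Activation Function:** Throughout, $\sigma$ is continuous and non-affine, and it is $C^1$ near some point $\alpha$ with $\sigma'(\alpha)\ne0$. This includes ReLU, GELU, tanh and all non-affine polynomials. We call $\sigma$ *superexpressive* if, for every $n$, fully connected $\sigma$-networks of some fixed width and depth are dense in $C([0,1]^n)$. The elementary activation of Zhang et al. (2022) is an example.

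- **CNN:** A CNN is a map $C_N\circ\sigma\circ\dots\circ\sigma\circ C_1$ from $\mathbb R^{c_x\times\Omega}$ to $\mathbb R^{c_y\times\Omega}$, with $N\ge2$. Its *width* is the largest number of hidden channels. Its *spatial depth* is the number of three-kernel layers.

- **Program:** A program with $L$ *rounds* maps $x$ to $z^L$, where
$$z^0_p=\Psi_0(x_p),\qquad z^t_p=\Psi_t\big((z^{t-1}_{p+j})_{|j|\le1}\big)\quad(p\in\Omega),$$
and the *rules* $\Psi_t$ are continuous maps between Euclidean spaces. It has $w$ *registers* if every $z_p^t$ has at most $w$ components. In an *addressed* program, the rules may also depend on $p$. Programs can idle, and they can run in parallel on separate registers.

- **Isolation:** A map $h$ on a set $K$ *isolates* $x\in K$ if $h^{-1}(h(x))=\{x\}$.

## 4. Main Theorem

### 4.1. Problem Formulation

A class of CNNs has the UAP if it is uniformly dense in $C(K,\mathbb R^{c_y\times\Omega})$ for every compact $K\subset\mathbb R^{c_x\times\Omega}$. Let $W(L)$ be the least $w$ for which CNNs of width at most $w$ and spatial depth at most $L$ have the UAP. If $L<d-1$, one corner cannot influence the opposite corner, so $W(L)=\infty$.

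**Theorem 1 (The Depth–Width Trade-off).** *Let $\Omega=[d]^D$. For all $c_x,c_y\ge1$ and $L\ge d-1$,*

$$W(L)=\Theta\Big(c_x\Big(\frac{L}{L-d+2}\Big)^{D-1}+c_y\Big).$$

Define $W^{\mathrm{fix}}(L)$ in the same way for CNNs consisting of exactly $L$ three-kernel layers and no other layers. This is the architecture of Hwang and Kang.

**Theorem 2 (Fixed Architectures).** *Let $\Omega=[d]^D$, let $\sigma$ be superexpressive, and let $0<\varepsilon\le1$. For all $d\ge d_0$ and $L\ge d+d^\varepsilon$,*

$$W^{\mathrm{fix}}(L)=\Theta\Big(\Big(\frac{L}{L-d+2}\Big)^{D-1}\Big).$$

*Here $d_0$ and the constants depend only on $\sigma,\varepsilon,D,c_x,c_y$.*

### 4.2. Lemmas

The first lemma lets us work with programs in place of CNNs.

**Lemma 3.** *The following statements hold.*

1. *If $w\ge\max(c_x,c_y)$, every CNN of width at most $w$ and spatial depth at most $L$ is a program with $w$ registers and $L$ rounds.*
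2. *A CNN in which some hidden channels use the identity in place of $\sigma$ is a uniform limit, on any compact set, of ordinary CNNs with the same kernel sizes and one more channel.*
3. *A program with $w\ge c_x$ registers and $L$ rounds is a uniform limit, on any compact set, of CNNs of spatial depth $L$ and width at most $(3^D+1)w+3$.*
4. *With $2D$ extra registers, called counters, all rules $\Psi_t$ with $t\ge\lfloor d/2\rfloor$ may be addressed.*
5. *For $v\in\mathbb Z^D$, a program can replace a register $(y_p)_p$ by $(y_{p+v})_p$ in $|v|$ rounds, using linear rules.*

The next two lemmas are variants of results of Sternfeld (1989, 1993).

**Lemma 4.** *For compact $K\subset\mathbb R^n$ and any $N$, there are continuous maps $\psi_1,\dots,\psi_N:K\to\mathbb R^2$ such that every $x\in K$ is isolated by all but at most $n$ of them.*

**Lemma 5.** *Let $K\subset\mathbb R^n$ be compact. For finitely many $j$, let $h_j:K\to\mathbb R^{s_j}$ be continuous and let $R_j:\mathbb R^{r_j}\to\mathbb R^m$ be linear. Suppose that, for every $x\in K$, the ranges of those $R_j$ for which $h_j$ isolates $x$ span $\mathbb R^m$. Then every $f\in C(K,\mathbb R^m)$ can be written as $f=\sum_jR_j\,(g_j\circ h_j)$ with continuous $g_j$.*

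Lemmas 3–5 are proved in Appendix A. We also use two standard facts.

**Kolmogorov's theorem.** For compact $K\subset\mathbb R^n$, there are continuous $\phi_{qi}:\mathbb R\to\mathbb R$ such that every $f\in C(K,\mathbb R^m)$ has the form

$$f(x)=\sum_{q=1}^{2n+1}g_q(h_q(x)),\qquad h_q(x)=\sum_{i=1}^n\phi_{qi}(x_i),\tag{1}$$

with continuous $g_q:\mathbb R\to\mathbb R^m$. We call the $h_q$ *inner sums*.

**Erasure codes.** For all $a,c\ge1$, there are linear maps $E_1,\dots,E_a:\mathbb R^{ca}\to\mathbb R^{2c}$ such that any $a/2$ or more of them have trivial common kernel. Equivalently, the ranges of their transposes span $\mathbb R^{ca}$. To obtain them, split the rows of a $2ca\times ca$ Vandermonde matrix with distinct nodes into $a$ equal groups.

Now consider $a\times b$ matrices with vector entries. A *row map* applies a continuous map to each row separately, and different rows may use different maps. A *column map* is defined likewise.

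**Proposition 6 (Row–Column Factorization).** *Let $K\subset\mathbb R^{c\times a\times b}$ be compact. Every continuous $F:K\to\mathbb R^{c\times a\times b}$ is obtained by applying a column map, a row map, a column map and a row map, in this order. All intermediate matrices have at most $16c$ numbers per entry.*

**Proof.** First, encode every column by the erasure code: $y_{ij}=E_i(x_{\cdot j})\in\mathbb R^{2c}$. Any $a/2$ or more rows of $y$ determine $x$.

Second, each row $y_{i\cdot}$ ranges over a compact subset of $\mathbb R^{2cb}$. Apply Lemma 4 with $n=2cb$ and $N=8cb$, and divide the maps into $b$ groups of $8c$. Let $z_{ij}\in\mathbb R^{16c}$ list the values of the $j$-th group at $y_{i\cdot}$.

Fix $x$, and call $(i,j)$ *bad* if no map in the $j$-th group isolates $y_{i\cdot}(x)$. Each row has at most $b/4$ bad entries. Hence at least $b/2$ columns have at most $a/2$ bad entries. For such a column $j$, the equality $z_{\cdot j}(x')=z_{\cdot j}(x)$ forces $y(x')$ and $y(x)$ to agree in at least $a/2$ rows, so $x'=x$. Thus every $x$ is isolated by at least $b/2$ of the maps $z_{\cdot j}$.

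Finally, let $R_1,\dots,R_b:\mathbb R^{2c}\to\mathbb R^{cb}$ be the transposes of an erasure code. Apply Lemma 5 to the maps $z_{\cdot j}$ and the operators that act by $R_j$ in every row. It gives continuous $g_j$ with values in $(\mathbb R^{2c})^a$ such that

$$F(x)_{i\cdot}=\sum_{j=1}^bR_j\,\big(g_j(z_{\cdot j})\big)_i .$$

The $g_j$ form the third map, and the sum is the fourth. ∎

The factorization lets a box evaluate any continuous map in time proportional to its sides. The box may move while it computes, which we need in Section 5.

**Lemma 7.** *There is an integer $\Lambda=\Lambda(D)\ge1$ with the following property. Let $B\subset\Omega$ be a box with sides $k_i$, and put $\delta_i=\Lambda(k_i-1)$. Let $F$ be a continuous map from a compact subset of $\mathbb R^{c\times B}$ to $\mathbb R^{c\times B}$. Suppose that*

$$t\ge\textstyle\sum_i\delta_i,\qquad |v_i|\le t-\delta_i\ \text{ for all } i,\qquad B+v\subset\Omega .$$

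*Then an addressed program with $O(c)$ registers and $t$ rounds reads $y$ on $B$ and delivers $F(y)$ on $B+v$. Disjoint translates of $B$ can do this simultaneously in the same registers, with different maps and the same $v$, while all other pixels output zero.*

We call such a computation a *job*.

**Proof.** We first construct a program inside $B$ in which each round communicates along one axis only. At most $\Lambda(k_i-1)$ rounds will use axis $i$, and the sequence of axes will depend only on the sides of $B$.

For a line of $k$ pixels, use (1) with $n=ck$, and assign at most $3c$ inner sums to each pixel. Shift one copy of the input to the left and another to the right for $k-1$ rounds. Every pixel sees every input and accumulates its inner sums. Then shift the inner sums in the same way for $k-1$ rounds. Every pixel sees every $h_q$ and accumulates its own components of $\sum_qg_q(h_q)$. This uses $O(c)$ registers.

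In higher dimensions, regard $B$ as a matrix whose columns are the lines along the first axis and whose rows are the slices across it. Apply Proposition 6, and evaluate its four maps by the line case and induction on $D$.

To move the box, add idle rounds until there are $t$ rounds. For each $i$, choose $|v_i|$ rounds that do not communicate along axis $i$. In those rounds, also shift the whole computation by one step along that axis, in the direction of $v_i$. Every value read is still at distance at most one. The moving box stays in $\Omega$ because its path is monotone in each coordinate. Disjoint translates follow the same schedule and remain disjoint. ∎

### 4.3. Lower Bound on the Width for the Universal Approximation Property

The hard target uses one corner pixel as a pointer into the rest of the image, and asks for the selected value at the opposite corner. When $L$ is close to $d$, the pointer can reach that output only through a thin tube in space and time. The rest of the image must enter the tube before the pointer is known.

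**Proposition 8.** *Let $\Omega$ be any grid, let $L\ge d-1$, and let $K=[-1,1]^{c_x\times\Omega}$. There is a Lipschitz function $\Phi:K\to[-1,1]$ with the following property. For every addressed program with $L$ rounds and*

$$w<\frac{c_x\,\omega}{4D\cdot6^{D-1}}$$

*registers, each output component at pixel $\mathbf 1$ has uniform distance at least $1$ from $\Phi$.*

**Proof.** Let $a=(d_1,\dots,d_D)$. Let $x'\in[-1,1]^n$ list the inputs at all pixels other than $a$, so that $n=c_x(|\Omega|-1)\ge c_x|\Omega|/2$. Choose distinct $\theta_1,\dots,\theta_n\in[-1,1]$ and hat functions $0\le\beta_\ell\le1$ with disjoint supports and $\beta_\ell(\theta_\ell)=1$. With $x_a^1$ denoting the first channel at $a$, define

$$\Phi(x)=\sum_{\ell=1}^n\beta_\ell(x_a^1)\,x'_\ell .$$

For $0\le t\le L$, put

$$\begin{aligned}\Gamma_t&=\{p\in\Omega:\ d_i-t\le p_i\le L-t+1\ \text{ for all }i\},\\ \Gamma_t^+&=\{p\in\Omega:\ d_i-t-2\le p_i\le L-t+1\ \text{ for all }i\}.\end{aligned}$$

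Then $\Gamma_0=\{a\}$ and $\Gamma_L=\{\mathbf 1\}$. Every pixel within distance one of $\Gamma_{t+1}$ lies in $\Gamma_t^+$.

If $p\in\Gamma_t^+\setminus\Gamma_t$, then $|p-a|>t$, so $z_p^t$ depends only on $x'$. Let $V(x')$ list all these states for $0\le t<L$. The map $V$ is continuous. By induction on $t$, the states on $\Gamma_t$ are determined by $x_a$ and $V(x')$. In particular, so is the output at $\mathbf 1$.

We count the pairs $(t,p)$ in this list. For some $j$ we have $p_j\in\{d_j-t-2,\,d_j-t-1\}$, which leaves at most $2d_j$ choices of $(t,p_j)$. The number of choices for any other coordinate $p_i$ is at most

$$\min(d_i,\Delta_i+2)\le\frac{2d_i(\Delta_i+2)}{L+4}\le\frac{6d_i\Delta_i}{L}.$$

Since $\Delta_1$ is the smallest $\Delta_i$, the number of components of $V$ is at most

$$2w\cdot6^{D-1}|\Omega|\sum_{j=1}^D\prod_{i\ne j}\frac{\Delta_i}{L}\ \le\ \frac{2wD\cdot6^{D-1}|\Omega|}{\omega}\ <\ n .$$

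The Borsuk–Ulam theorem states that every continuous map $S^{n-1}\to\mathbb R^{n-1}$ identifies two antipodal points. Hence $V(x')=V(-x')$ for some $x'$ on the boundary of $[-1,1]^n$. Choose $\ell$ with $|x'_\ell|=1$, and fix $x_a$ with $x_a^1=\theta_\ell$. The program has the same output at $\mathbf 1$ for $(x_a,x')$ and $(x_a,-x')$, whereas $\Phi$ takes the values $1$ and $-1$. ∎

**Remark.** Below this width, no network approximates $\Phi$ better than the zero function does. Since the program may be addressed, the bound also applies without weight sharing, and with replicate or reflection padding.

### 4.4. Upper Bound on the Width for the Universal Approximation Property

Collecting the entire image at every pixel would take order $c_xd^D$ registers. We instead spread the inner sums of (1) over many blocks of pixels. Each block processes the image as it streams past, and each output collects its terms along a diagonal of blocks.

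**Proposition 9.** *Let $\Omega=[d]^D$, let $L\ge d-1$, and let $K\subset\mathbb R^{c_x\times\Omega}$ be compact. Every $f\in C(K,\mathbb R^{c_y\times\Omega})$ is computed exactly on $K$ by a program with $L$ rounds and $O(c_x\omega+c_y)$ registers.*

**Proof.** If $d$ is bounded by an absolute constant, every pixel collects the whole image in $d-1$ rounds with $O(c_x)$ registers. The last rule may be addressed by Lemma 3(4), and it evaluates $f$. We therefore assume $d\ge8$.

Let $k\le d/8$ be a positive integer, to be chosen later, and put

$$M=\lceil d/k\rceil,\qquad \mu=\lceil M/2\rceil,\qquad m=\lfloor M/8\rfloor .$$

Then $m\ge M/16$ and $\mu+2m\le M$. The blocks $B_y=ky+[k]^D$ with $y\in\{0,\dots,M-1\}^D$ cover $\Omega$. Call $B_y$ *full* if all $y_i\le M-2$, and an *output block* if all $y_i<\mu$. Full blocks lie inside $\Omega$.

The union of the output blocks and its reflections cover $\Omega$. Thus $f$ is a sum of $2^D$ maps, each vanishing outside one of these unions. We run their programs in parallel, so we may assume that $f$ vanishes outside the output blocks.

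A job on the full blocks, with $v=0$, takes $\tau=D\Lambda(k-1)$ rounds. All our jobs start at round $\mu k\ge d/2$ or later, so they may be addressed.

Write $f$ in the form (1), with $n=c_xd^D$. Divide the inner sums into $m$ nearly equal groups $Q_0,\dots,Q_{m-1}$. The full block $B_y$ is responsible for $Q_{y_1\bmod m}$. This group fits into $O(c_xM^{D-1})$ registers per pixel.

*Step 1: Distributing the input.* A *wave* is a computation in which, $rk$ rounds after its start, every pixel $p$ holds

$$(x_{p+kv})_{v\in\mathbb Z^D,\ |v|=r},\qquad 0\le r\le M-1 .\tag{2}$$

To pass from $r$ to $r+1$, take each $v$ with $|v|=r+1$, copy the registers of $v-\operatorname{sgn}v$, and shift them by $k\operatorname{sgn}v$ using Lemma 3(5). Padding causes no error: if $p+k\operatorname{sgn}v$ lies outside $\Omega$, then so does $p+kv$. A wave uses $O(c_xM^{D-1})$ registers. On a full block $B_y$, the data (2) contain exactly the inputs of the blocks $B_z$ with $|z-y|=r$. We call these inputs *shell $r$*.

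Keep a copy of $x$, and start a wave at round $jmk$ for each $j=0,\dots,\lceil\mu/m\rceil$. There are $O(1)$ waves. For $r\ge\mu$, take shell $r$ from wave $0$, at round $rk$. For $r<\mu$, take it from wave $\lceil(\mu-r)/m\rceil$, at a round between $\mu k$ and $(\mu+m)k$.

*Step 2: Computing the inner sums.* When a shell is taken, each full block starts a job that computes the shell's contribution to its inner sums. The result is added to an accumulator. Put $\rho(y)=\max_i\max(y_i,M-1-y_i)$. Shells beyond $\rho(y)$ contribute nothing, so $B_y$ holds its complete inner sums from round

$$k\max\big(\mu+m,\ \rho(y)\big)+\tau\tag{3}$$

onward.

*Step 3: Collecting the output.* Put $T=k(M-1)+2\tau$. Let $B_z$ be an output block, let $0\le s<m$, and let $y=z+s\mathbf 1$. Since $\mu+2m\le M$, the block $B_y$ is full and

$$\max\big(\mu+m,\ \rho(y)\big)\le M-1-s .$$

By (3), its inner sums are ready at round $T-sk-\tau$. At that round it starts a job that computes the components on $B_z$ of

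$$\sum_{q\in Q_{y_1\bmod m}}g_q(h_q(x)).$$

For this value of $s$, all other blocks output zero.

Use $c_y$ further registers as a collector. They are initially zero, and their contents move by $-\mathbf 1$ in every round. At round $T-sk$, add the results of the job to the collector. These results reach $B_z$ at round $T$. As $s$ runs from $0$ to $m-1$, every group occurs exactly once. Hence the collector equals $f(x)$ at round $T$.

*Step 4: Counting.* Only $O(1)$ jobs start in any $k$ consecutive rounds, and each lasts $O(k)$ rounds. Thus $O(1)$ jobs run at any time, and the program uses $O(c_xM^{D-1}+c_y)$ registers. Moreover, $T\le d-1+2\tau$. Choose

$$k=\min\Big\{\Big\lfloor\frac d8\Big\rfloor,\ 1+\Big\lfloor\frac{L-d+1}{2D\Lambda}\Big\rfloor\Big\}.$$

Then $T\le L$ and $M=O(1+d/\Delta_1)=O(L/\Delta_1)$. When $k=1$, the jobs are pointwise and take no rounds, so the endpoint $L=d-1$ is included. ∎

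**Proof of Theorem 1.** Proposition 9 and Lemma 3(3) give the upper bound.

For the lower bound, we first check that $W(L)\ge\max(c_x,c_y)$, by the argument of Cai (2023). If the width is less than $c_x$, the first layer identifies $0$ with some $x$ of norm one, so the function $|x|$ cannot be approximated on the unit ball. If the width is less than $c_y$, the image of the last layer lies in an affine hyperplane. It then cannot approximate a map whose image contains the vertices of a full-dimensional simplex.

Lemma 3(1) and Proposition 8 now give, for every grid,

$$W(L)\ge\max\Big\{\frac{c_x\omega}{4D\cdot6^{D-1}},\ c_y\Big\}.\tag{4}$$

This completes the proof. ∎

### 4.5. Universal Approximation Property of Fixed Architectures

**Proof of Theorem 2.** Constants in this proof may depend on $\sigma,\varepsilon,D,c_x,c_y$. The lower bound follows from $W^{\mathrm{fix}}(L)\ge W(L)$.

For the upper bound, we implement the construction of Proposition 9 and measure time in layers. One initial layer performs $\Psi_0$. Outside the jobs, all rules, including those of the counters, are affine and independent of the pixel. Each of their rounds is therefore one three-kernel layer with identity channels. Steps 1–3 are valid for any common job duration $\tau$, and the register count is valid whenever $\tau=O(k)$.

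It remains to implement a job with $c=O(M^{D-1})$ numbers per pixel. Fix an integer $A>(D-1)/\varepsilon$, and put $k'=\lceil c^{1/A}\rceil$. Arrange the numbers at each pixel along $A$ additional axes of length $k'$, filling unused places with zeros. The job becomes a map on a $(D+A)$-dimensional box with one number per virtual pixel. By Lemma 7 in dimension $D+A$, it takes $O(k+k')$ rounds with $O(1)$ registers per virtual pixel.

In each round, the new state of a virtual pixel is a continuous function of the counters and of $O(1)$ numbers stored at the same or adjacent physical pixels. Since $\sigma$ is superexpressive, this function can be approximated arbitrarily well with $O(1)$ layers and $O(1)$ channels. A pointwise layer is a three-kernel layer with zero off-center weights, and each physical pixel holds $(k')^A\le2^Ac$ virtual pixels. Hence, if $k'\le k$, a job takes $\tau=Ck$ layers and $O(c)$ channels, for a constant $C$.

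The network has at most $d+2Ck$ layers. Choose

$$k=\min\{\lfloor d/8\rfloor,\ \lfloor(L-d)/(2C)\rfloor\}.$$

For large $d$, this is at least a constant multiple of $d^\varepsilon$, while $k'=O(d^{(D-1)/A})$. Thus $k'\le k$. Also $M=O(L/\Delta_1)$, as before.

The exact rules are continuous, so the total error tends to zero with the errors of their approximations on compact neighborhoods of the reachable states. Finally, add identity layers to reach depth $L$, and apply Lemma 3(2). ∎

## 5. Universal Approximation Property on Rectangular Images

The lower bound (4) holds for every grid. It is nearly attained for every grid as well.

**Theorem 10.** *There is $C=C(D)$ such that, for every grid $\Omega$, all $c_x,c_y\ge1$ and all $L\ge d_1-1$,*

$$C^{-1}(c_x\omega+c_y)\ \le\ W(L)\ \le\ C\Big(c_x\,\omega\,\log^2\frac{2L}{L-d_1+2}+c_y\Big),\qquad \omega=\prod_{i=2}^D\frac{L}{L-d_i+2}.$$

**Sketch of Proof.** The complete proof is in Appendix B. Different axes now leave different amounts of spare time, so the blocks must move while they compute. We cut the image into logarithmically many slabs, which become thinner toward the far end. Each slab is encoded by Lemma 4 while it travels toward the outputs, and its code is repeated periodically over the grid. Moving accumulators read these codes, and Lemma 5 reconstructs the target. ∎

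**Remark.** At $L=d_1-1$ in two dimensions, $\omega=(d_1-1)/(d_1-d_2+1)$. This is $d_1-1$ for a square and less than $4$ for a $4:3$ image. Removing a quarter of the rows therefore lowers the minimum width from linear to polylogarithmic in $d_1$.

## 6. Conclusion

We determined, up to constant factors, how many channels a universal zero-padded CNN needs at each spatial depth on cubic images. The cost comes from moving the input into the thin region through which one corner can influence the opposite corner. It multiplies the number of input channels, while the output channels enter only additively.

Our results concern the uniform norm. The constructions use irregular continuous functions and give no bounds on the weights or, in Theorems 1 and 10, on the number of pointwise layers. The best constants, the need for the logarithmic factor in Theorem 10, and the range $L<d+d^\varepsilon$ in Theorem 2 remain open.

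## Appendix A. Proofs in Section 4.2

### A.1. Proof of Lemma 3

(1) Take $z^t$ to be the input of the $(t+1)$-st three-kernel layer, and take the last state to be the output. Add idle rounds if necessary.

(2) We use the linearization of Kidger and Lyons (2020) and Hwang and Kang (2022), with a constant channel to handle the padding, as in Stier (2026). Add to each hidden layer a channel with a constant value $\sigma(\beta)\ne0$. Replace an identity channel $z$ by $\sigma(\alpha+\eta z)$, and let the next layer read

$$\frac{\sigma(\alpha+\eta z)-\sigma(\alpha)}{\eta\,\sigma'(\alpha)},$$

where $\sigma(\alpha)$ is taken as a multiple of the constant channel. This is a linear combination of channels, so it vanishes on the padding. On $\Omega$ it converges locally uniformly to $z$ as $\eta\to0$. Finite compositions of continuous maps preserve locally uniform convergence.

(3) Under our assumptions on $\sigma$, fully connected networks of width $n+m+2$ are dense in $C(K,\mathbb R^m)$ for compact $K\subset\mathbb R^n$ (Kidger and Lyons, 2020, Theorem 3.2). For each round, use one three-kernel layer with identity channels to list the $3^Dw$ neighboring registers. Then approximate $\Psi_t$, on a compact neighborhood of its reachable inputs, by pointwise layers of width $(3^D+1)w+2$ with identity output channels. Approximate $\Psi_0$ by pointwise layers in the same way, and apply (2).

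(4) For each axis $i$ with unit vector $e_i$, put $\nu^0_p=1$ and $\nu^t_p=\nu^{t-1}_{p-e_i}+1$. Zero padding gives $\nu_p^t=\min(p_i,t+1)$. The reflected counter equals $\min(d_i+1-p_i,t+1)$. For $t\ge\lfloor d/2\rfloor$, at most one value of $p_i$ makes both counters equal to $t+1$, so the counters determine $p$. Let $\chi_p$ be a continuous function equal to one at the counter vector of $p$ and zero at those of all other pixels. The common rule computes the new counters $\nu$ and then applies $\sum_p\chi_p(\nu)\Psi_{t,p}$.

(5) Compose $|v|$ shifts by vectors in $\{-1,0,1\}^D$ along a path that is monotone in each coordinate. If both ends of the path lie in $\Omega$, the whole path does. Otherwise the result is zero, as required. ∎

### A.2. Proof of Lemma 4

We may enlarge $K$ to a cube. Let $\mathcal P$ be the set of continuous maps $K\to\mathbb R^2$ whose image lies in a finite union of lines. Its uniform closure $\mathcal F$ is a complete metric space.

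Say that $\psi$ *$\epsilon$-fails* at $x$ if $\psi(x')=\psi(x)$ for some $x'$ with $|x'-x|\ge\epsilon$. Let $U_\epsilon\subset\mathcal F^N$ consist of the tuples in which, at every $x$, at most $n$ maps $\epsilon$-fail. By the Baire category theorem, it suffices to show that each $U_\epsilon$ is open and dense, since any tuple in $\bigcap_jU_{1/j}$ has the required property.

*Openness.* Consider a convergent sequence of tuples outside $U_\epsilon$. Pass to a subsequence on which the same $n+1$ indices fail and all witnessing points converge. The limit points witness $n+1$ failures of the limit tuple.

*Density.* Let $\psi_1,\dots,\psi_N\in\mathcal P$, and let $0<\eta<\epsilon$. For $q\in[N]$, remove from $\mathbb R$ the open intervals of radius $\eta/(3N)$ centered at $\eta(\mathbb Z+q/N)$. Products of the remaining intervals form a family $\mathcal Q_q$ of disjoint closed cubes. The removed sets are disjoint for different $q$. Hence every $x\in\mathbb R^n$ lies in a cube of $\mathcal Q_q$ for all but at most $n$ indices $q$.

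Using radius $\eta/(4N)$ instead enlarges each $Q\in\mathcal Q_q$ to a cube $Q^+$, and these cubes are still disjoint. A coordinatewise staircase, clipped to $K$, gives a continuous map $s_q:K\to K$ that moves points by at most $\eta$ and is constant on each $Q^+\cap K$. Choose continuous $0\le\beta_Q\le1$ equal to one on $Q$ and supported in $Q^+$. Put

$$\psi_q'=\psi_q\circ s_q+\sum_Q\beta_Q\,\xi_Q ,$$

where the sum is over the finitely many $Q$ with $Q^+\cap K\ne\emptyset$, and the $\xi_Q\in\mathbb R^2$ are small.

Let $a_Q$ be the value of $\psi_q\circ s_q$ on $Q^+\cap K$. The image of $\psi'_q$ lies in the union of $\psi_q(K)$ and the segments $[a_Q,a_Q+\xi_Q]$, so $\psi'_q\in\mathcal P$. For almost every choice of the $\xi_Q$, no endpoint $a_Q+\xi_Q$ lies in $\psi_q(K)$ or on another segment. The fiber through any point of $Q\cap K$ then lies in $Q^+$, which has diameter less than $\epsilon$. Thus $(\psi'_q)_q\in U_\epsilon$. This tuple tends to $(\psi_q)_q$ as $\eta$ and the $\xi_Q$ tend to zero. ∎

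### A.3. Proof of Lemma 5

We use Euclidean norms in this proof. Consider the bounded operator

$$T:\prod_jC(h_j(K),\mathbb R^{r_j})\to C(K,\mathbb R^m),\qquad T(g)=\sum_jR_j\,(g_j\circ h_j).$$

Its adjoint sends a vector measure $\mu$ to the tuple of pushforwards $(h_j)_*(R_j^\top\mu)$. A bounded operator between Banach spaces is onto if its adjoint is bounded below (Rudin, 1991, Theorem 4.13).

Let $S_j$ be the set of points isolated by $h_j$. It is Borel, because its complement is the union over $i$ of the closed sets where $h_j$ $(1/i)$-fails. Disjoint compact subsets $K_1,\dots,K_l$ of $S_j$ have disjoint compact images, and $h_j^{-1}(h_j(K_i))=K_i$. Therefore $\|(h_j)_*\nu\|\ge\sum_i\|\nu(K_i)\|$ for every vector measure $\nu$. By inner regularity,

$$\|(h_j)_*\nu\|\ge|\nu|(S_j).$$

There are finitely many index sets $I$ for which the ranges of $R_j$, $j\in I$, span $\mathbb R^m$. By compactness, there is $\lambda>0$ such that $\sum_{j\in I}\|R_j^\top\theta\|\ge\lambda$ for every such $I$ and every unit vector $\theta$. Write $d\mu=\theta\,d|\mu|$ with $\|\theta\|=1$. Then

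$$\sum_j\|(h_j)_*(R_j^\top\mu)\|\ \ge\ \int_K\ \sum_{j:\,x\in S_j}\|R_j^\top\theta(x)\|\,d|\mu|(x)\ \ge\ \lambda\|\mu\| .$$

Thus $T$ is onto. The Tietze theorem extends each $g_j$ to all of $\mathbb R^{s_j}$. ∎

## Appendix B. Proof of Theorem 10

The lower bound is (4). For the upper bound, Lemma 3(3) reduces the task to computing a given $f$ on a compact set $K$ by a program. Bounded $d$ is handled as in Proposition 9, so assume $d\ge40$. Put $u=\lfloor d/40\rfloor$ and $A=3D\Lambda$.

*Slabs.* For $i\ge2$, let

$$k_i=\min\{d_i,\ 1+\lfloor\min(L-d_i+1,u)/A\rfloor\}.$$

Then $\prod_{i\ge2}(d_i/k_i)=O(\omega)$. Cut $\Omega$ into consecutive slabs along axis 1, starting at coordinate $a=1$. The slab starting at $a$ has thickness

$$k_1=\min\{d-a+1,\ 1+\lfloor\min(L-a+1,u)/A\rfloor\}.$$

Only $O(1)$ slabs have $k_1\ge u/A$. Each other slab, except possibly the last, reduces $L-a+2$ by at least the fraction $1/A$. This quantity stays between $\Delta_1$ and $L+1$. Hence the number of slabs is $J=O(\log(2L/\Delta_1))$.

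Put $\delta_i=\Lambda(k_i-1)$. Only $k_1$ and $\delta_1$ depend on the slab. We have $k_i\le u$ and

$$\sum_i\delta_i\le u/3,\qquad 3\delta_1\le L-a+1,\qquad 3\delta_i\le L-d_i+1\quad(i\ge2).\tag{5}$$

*Output cells.* Cover $\Omega$ by $O(1)$ boxes contained in $\Omega$, each with sides at most $u$ and with its $i$-th side divisible by $k_i$ for $i\ge2$. Overlaps are allowed. By running programs in parallel, we may assume that $f$ vanishes outside one such cell $G$. After reflecting axes, we may also assume that its lower corner $o$ satisfies $o_i\le(d_i+1)/2$. The slabs are formed after this reflection.

Call axis $i$ *long* if $d_i>d/2$, and *short* otherwise. Axis 1 is long. Put $t_0=L-6u$ and $t_1=L-5u$. Then $t_0\ge d/2$, so rules may be addressed from round $t_0$ on. On long axes,

$$o_i+7u\le\min(d_i,t_0).\tag{6}$$

*Step 1: Folding each slab, until round $t_0$.* For a given slab, let $P\subset\Omega$ be the box with sides $k_i$ whose lower corner is $o_i+6u-3\delta_i$ on long axes and $o_i$ on short axes. Every pixel of the slab is uniquely of the form $p+v$, where

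$$p\in P,\qquad v_1=a-(o_1+6u-3\delta_1),\qquad v_i\in k_i\mathbb Z\quad(i\ge2).$$

On long axes, (5) gives $v_i\le t_0$ and (6) gives $v_i\ge-t_0$. On short axes, $|v_i|\le d/2\le t_0$. Only $O(\omega)$ vectors $v$ occur. By Lemma 3(5), the box $P$ holds the whole slab at round $t_0$, in $O(c_x\omega)$ registers.

*Step 2: Encoding each slab, until round $t_1$.* Put

$$r=4Jc_x\Big\lceil\prod_{i\ge2}\frac{d_i}{k_i}\Big\rceil .$$

The slab has at most $r|P|/(4J)$ real coordinates. Apply Lemma 4 to these coordinates with $N=r|P|$, and call the resulting maps *labels*. For every input, at most $r|P|/(4J)$ labels fail to isolate the data of the slab.

A job of $u$ rounds computes a list of $r$ labels at each pixel of the box, while moving it by $-(u-\delta_i)$ along every long axis. Call the final box $P'$. On long axes, its pixels $q$ satisfy

$$o_i+4u\le q_i\le o_i+5u-\delta_i .\tag{7}$$

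*Step 3: Repeating the labels periodically.* For $p\in\Omega$, let $q(p)\in P'$ be the pixel congruent to $p$ modulo $(k_1,\dots,k_D)$. Send its list toward $p$, moving each coordinate by one step per round until that coordinate is correct. The list is at $p$ from round $t_1+|p-q(p)|$ onward.

After $s$ rounds of this process, the displacement of a list in coordinate $i$ is $s$, $-s$, or a multiple of $k_i$. A list located at pixel $y$ therefore comes from a pixel of $P'$ congruent to $y-s\xi$ for some $\xi\in\{-1,0,1\}^D$. Copies of the same list can share registers, so each pixel stores at most $3^D$ lists per slab. Steps 1–3, run for all slabs in parallel, use $O(Jr)$ registers.

*Step 4: Reading the labels.* For the $u$ rounds $L-2u<t\le L-u$, define

$$v_i(t)=\begin{cases}L-t,&i=1,\\ L-t-\delta_i,&i\ge2\text{ long},\\0,&i\text{ short}.\end{cases}$$

Let $b\in G$ and $p=b+v(t)$. By (6), $p\in\Omega$. For every slab and every $q\in P'$, (7) gives $0\le q_i-p_i\le t-t_1$ on long axes. On short axes, $|q_i-p_i|\le u\le t-t_1$. Hence $p$ holds its lists from all slabs at round $t$. For $\ell\in[r]$, let $h_{b,t,\ell}(x)\in\mathbb R^{2J}$ consist of the $\ell$-th labels in these $J$ lists.

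Partition $G$ into blocks with sides $(1,k_2,\dots,k_D)$. Fix one such block $B$ and an input $x$. For a given slab, $|P|=k_1|B|$. As $(b,t)$ ranges over $B$ and the $u$ rounds, the pixel $b+v(t)$ visits each residue class at most $\lceil u/k_1\rceil\le2u/k_1$ times. The number of triples $(b,t,\ell)$ at which the label of this slab fails is therefore at most

$$\frac{2u}{k_1}\cdot\frac{r|P|}{4J}=\frac{ru|B|}{2J}.$$

Summing over the slabs, at most half of the $ru|B|$ triples contain a failing label. Every other $h_{b,t,\ell}$ isolates the data of every slab, and hence isolates $x$. Thus, for at least half of the pixels $b\in B$, some $h_{b,t,\ell}$ isolates $x$.

Let $R_b:\mathbb R^{2c_y}\to\mathbb R^{c_y\times B}$, $b\in B$, be the transposes of an erasure code. Lemma 5 gives continuous maps $g_{b,t,\ell}$ with

$$f(x)|_B=\sum_{b\in B}R_b\,a_b(x),\qquad a_b(x)=\sum_{t,\ell}g_{b,t,\ell}\big(h_{b,t,\ell}(x)\big).\tag{8}$$

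An accumulator with $2c_y$ registers follows the path $b+v(t)$ and computes $a_b(x)$ by round $L-u$.

*Step 5: Decoding.* In the last $u$ rounds, a job evaluates the first sum in (8) while moving $B+v(L-u)$ to $B$. Lemma 7 permits this displacement, since $B$ has side one along axis 1. All blocks of $G$ do this simultaneously.

The program computes $f$ in $L$ rounds with $O(Jr+c_y)=O(J^2c_x\omega+c_y)$ registers. ∎
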